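# Optimal Measurement Matrices for Noisy 1-bit Compressive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many noisy 1-bit measurements are needed to estimate a fixed sparse or compressible unit vector when the matrix may be any non-adaptive random matrix of bounded average power. For $\ell_p$ signal classes with $p\in[0,1]\setminus\{2/3\}$, and under mild size conditions, this number is determined up to constant factors at every noise level. It is attained with a polynomial-time decoder. For noise-free measurements of the $\ell_1$ class, it grows as $\epsilon^{-2}$ in the target error $\epsilon$, whereas Gaussian matrices require $\epsilon^{-3}$. At every fixed positive noise level the exact leading constant is also found, in the limit of small error, growing sparsity, and vanishing sparsity ratio. In that limit, the optimal 1-bit scheme needs fewer measurements than *unquantized* sensing with a Gaussian matrix.

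## I. Introduction

A comparator is the simplest analog-to-digital converter, and 1-bit Compressive Sensing (CS) [1] asks how much of a sparse signal survives when each linear measurement passes through one. Bahmani, Boufounos, and Raj [2] considered Gaussian noise ahead of the comparator. They minimized the resulting probit loss by Gradient Support Pursuit (GraSP) and charted the error against the sampling ratio and the input Signal-to-Noise Ratio (SNR). Their likelihood is valid for any matrix, but their experiments, like most of the later theory, use a Gaussian one. This leaves open what can be achieved at a given input SNR when the matrix is also ours to choose.

Gaussian matrices are well understood. Without noise, about $s/\epsilon$ measurements are necessary and sufficient for $s$-sparse signals, up to logarithms [3], [4]. Near-optimal guarantees at all noise levels are given in [5], and related lower bounds in [6]. For the $\ell_1$ class, the dependence $\epsilon^{-4}$ of [7] was improved to $\epsilon^{-3}$ in [8], [9], and near-optimal lower bounds are the subject of [10]. Sharp asymptotics under signal priors appear in [11], [12].

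Other matrices have mainly been used for support recovery. Sparse and heavy-tailed matrices are known to tolerate a large dynamic range [13]–[15], and [16]–[18] follow a support recovery stage with Gaussian measurements. Adaptive thresholds, which we exclude, give exponentially small error without noise [19]. For unquantized measurements, [20] gives an order-wise lower bound for every matrix, and the sharp constant for orthogonal and Gaussian designs is 2 [21], [22]. To our knowledge, neither the optimal order nor the optimal constant over all matrices was known for noisy 1-bit CS.

In this paper we find both, under the conditions stated in Sections II and IV. Section III describes a scheme built on two observations. First, in a dense row the large entries of the signal saturate the comparator and hide the small ones, so rows of several densities are needed. Second, columns should receive random and unequal energies, which saves a factor between two and three. Section IV states that this scheme is optimal, even among schemes with arbitrary non-adaptive thresholds. Section V compares it with Gaussian and unquantized measurements, and Section VI concludes. All guarantees concern a signal fixed before the matrix is drawn. We make no claim about uniform recovery.

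*Notation.* Vectors and matrices are boldface, and $[n]=\{1,\dots,n\}$. The vector $\mathbf v|_{\mathcal I}$ agrees with $\mathbf v$ on $\mathcal I$ and vanishes elsewhere, and $\mathbf H_{\mathcal I}$ consists of the columns of $\mathbf H$ in $\mathcal I$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $H_2$ for the binary entropy. Logarithms are natural, $\operatorname{sgn}(0)=1$, and $0^0=0$. Positive constants $c,C$ depend only on $p$. Constants $C_\delta$ may also depend on $\delta$.

## II. Problem Formulation

A *scheme* consists of a decoder and a random pair $(\mathbf A,\boldsymbol\tau)\in\mathbb R^{m\times n}\times\mathbb R^m$, independent of the signal and the noise, such that
$$\mathbb E\|\mathbf A\|_F^2\le mn.\tag{1}$$
This is the power of a standard Gaussian matrix. The decoder knows the randomness of the design and observes
$$\mathbf y=\operatorname{sgn}(\mathbf A\mathbf x+\sigma\mathbf e-\boldsymbol\tau),\qquad \mathbf e\sim\mathcal N(\mathbf 0,\mathbf I).\tag{2}$$
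A *sign scheme* has $\boldsymbol\tau=\mathbf 0$, which is the model of [2] with input SNR $\eta=1/\sigma$.

For an integer $s$ and $p\in[0,1]$, the signal class is
$$\mathcal K_p=\Big\{\mathbf x:\ \|\mathbf x\|_2=1,\ \sum_j|x_j|^p\le s^{1-p/2}\Big\}.$$
Thus $\mathcal K_0$ is the set of $s$-sparse unit vectors, $\mathcal K_1$ is the class of [7], and $\mathcal K_0\subseteq\mathcal K_p$. For a target error $\epsilon$, the *failure probability* of a scheme is
$$\sup_{\mathbf x\in\mathcal K_p}\Pr\{\|\widehat{\mathbf x}-\mathbf x\|_2>\epsilon\}.$$
Let $m^\star$ be the least $m$ for which some scheme has failure probability at most $0.1$. Schemes may depend on $n,s,p,\epsilon$, and $\sigma$.

Throughout we use
$$k=s\,\epsilon^{-2p/(2-p)},\qquad \lambda=\frac{\epsilon}{\sqrt k},\qquad \Lambda=\log\frac nk,\qquad \bar\sigma=\max\{\sigma,\epsilon\}.$$
Here $k$ is the effective sparsity at accuracy $\epsilon$. Since $k\lambda^p=s^{1-p/2}$, every $\mathbf x\in\mathcal K_p$ obeys
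$$\sum_j|x_j/\lambda|^p\le k.\tag{3}$$
When $p>0$ we always assume $k\le n^{0.99}$. This is used only to ensure $\log(1/\epsilon)\le C\Lambda$.

## III. Algorithm

The scheme has a parameter $\delta\in(0,1/10)$ and consists of independent groups of measurements, all acquired at once. Its building block is the *hashing round* of [23]. A round with $B$ buckets draws independent uniform $h(j)\in[B]$ and $\xi_j\in\{\pm1\}$. Its $b$-th row has entries $\xi_j\mathbb 1(h(j)=b)$.

*Identification.* Draw independent $U_j$ uniformly from $[0,1]$ and set
$$w_j=\max\{U_j,\delta\}^{1/(2-p)},\quad r=\Big\lceil \frac{64}{\delta^{2}}\log\frac{n}{k\epsilon}\Big\rceil,\quad \nu=\sqrt{\frac{2\Lambda}{r}},\quad u=(1+10\delta)\sqrt{\frac\pi2}\,\nu .$$
Take $r$ hashing rounds with $B=\lceil k/\delta^2\rceil$ buckets, and multiply column $j$ by $w_ju\bar\sigma/\lambda$. Let $V_j$ be the average of $\xi_jy_{h(j)}$ over the rounds, and select
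$$\mathcal Z=\{j:|V_j|\ge(1+\delta)\nu\}.$$
Up to column scaling, $\mathbf V$ is the negative gradient of the probit loss at the origin, the statistic with which GraSP starts in [2].

*Reading a linear measurement.* We temporarily allow thresholds. To *read* $z=\langle\mathbf a,\mathbf v\rangle$ at scale $t$ with gain $G$ and $L\ge2$ levels, let $q_l=(1-l/L)^{-1/3}-1$. For $1\le l<L$, take two measurements $y_l^\pm$ with row $G\mathbf a$ and thresholds $\pm Gtq_l$. The reading is
$$\widehat z=\frac t2\sum_{l=1}^{L-1}(q_l-q_{l-1})(y_l^++y_l^-).$$

*Estimation.* The entries in $\mathcal Z$ are estimated from small to large. Isolating and subtracting entries is familiar from the set query problem [24]. Here the range of each reading must be kept small as well.

Let $D$ be the constant of Lemma 1, $\beta=\delta^7$, and $J=\lfloor\log_2(1/(\lambda\sqrt s))\rfloor$. Define
$$t_\ell=2^\ell\lambda,\qquad k_\ell=2^{-p\ell}k,\qquad \epsilon_\ell=t_\ell\sqrt{k_\ell},\qquad \beta_\ell=\frac{\beta}{(1+\min\{\ell,J-\ell\})^2}.$$
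For $0\le\ell\le J$ we have $\epsilon\le\epsilon_\ell\le1$. Also, $k_{J+1}\le s$ and $\sum_{\ell\le J}\beta_\ell\le4\beta$.

Level $\ell\in\{0,\dots,J\}$ uses one hashing round with $B_\ell=\lceil Dk_\ell/\beta_\ell\rceil$ buckets. Each bucket is read at scale $t_\ell$ with
$$G_\ell=\frac{\max\{\epsilon_\ell,\bar\sigma\}}{t_\ell},\qquad L_\ell=\Big\lceil\frac{D\,\epsilon_\ell\min\{\epsilon_\ell,\bar\sigma\}}{\beta_\ell\,\epsilon^2}\Big\rceil.\tag{4}$$
Two further measurements, with gain $G_\ell/\sqrt{\beta_\ell}$, compare the bucket value with $\pm3t_\ell$. The bucket is *open* if they place its value between these limits. The levels are omitted when $p=0$.

Finally, we read each row of a standard Gaussian matrix $\mathbf H$ with $M=\lceil Ds/\beta\rceil$ rows, using (4) with $(t_\ell,\epsilon_\ell,\beta_\ell)$ replaced by $(1,1,\beta)$.

*Removing the thresholds.* The signal can supply its own reference. Draw $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I)$, and replace each row $\mathbf a$ with threshold $\tau$ by the two rows $\mathbf a\mp(\tau/\delta)\mathbf g$. Put $\gamma=|\langle\mathbf g,\mathbf x\rangle|/\delta$. One of the two copies yields exactly the thresholded measurements of $\mathbf v=\mathbf x/\gamma$ at noise level $\sigma/\gamma$. One more row, $(\bar\sigma/\delta^2)\mathbf g$, estimates the sign of $\langle\mathbf g,\mathbf x\rangle$ and so selects the copy.

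> **Algorithm 1: Multiscale Support Pursuit**
>
> 1. Compute $\mathcal Z$ and select the copy. Set $\mathcal U\leftarrow\mathcal Z$ and $\widetilde{\mathbf v}\leftarrow\mathbf 0$.
> 2. If $p>0$, then for $\ell=0,\dots,J$:
>    - find every $j\in\mathcal U$ whose bucket is open and contains no other member of $\mathcal U$;
>    - for each such $j$, with bucket row $\mathbf a$ and reading $\widehat z$, set $\widetilde v_j\leftarrow\xi_j(\widehat z-\langle\mathbf a,\widetilde{\mathbf v}\rangle)$;
>    - remove these indices from $\mathcal U$, and abort if $|\mathcal U|>Dk_{\ell+1}$.
> 3. With $\widehat{\mathbf z}$ the readings of $\mathbf H$, set $\widetilde{\mathbf v}|_{\mathcal U}\leftarrow\mathbf H_{\mathcal U}^\dagger(\widehat{\mathbf z}-\mathbf H\widetilde{\mathbf v})$.
> 4. Return $\widehat{\mathbf x}=\widetilde{\mathbf v}/\|\widetilde{\mathbf v}\|_2$.

The running time is polynomial in $m$ and $n$.

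## IV. Accuracy Guarantees

The first theorem covers every noise level, including zero.

**Theorem 1.** *Fix $p\in[0,1]\setminus\{2/3\}$. Suppose that $s$, $1/\epsilon$, and $n/k$ exceed a sufficiently large constant, and that $k\le n^{0.99}$ if $p>0$. Then for all $\sigma\ge0$,*
$$c\,\frac{\bar\sigma^2k\Lambda+\bar\sigma s}{\epsilon^2}\ \le\ m^\star\ \le\ C\,\frac{\bar\sigma^2k\Lambda+\bar\sigma s}{\epsilon^2}.$$
*The upper bound is attained by a sign scheme with a polynomial-time decoder.*

Without noise this reads $m^\star\asymp k\log(n/k)+s/\epsilon$. For $p>2/3$ the first term dominates, and the proof shows that this many bits are required by *any* encoder. Non-adaptive signs of linear measurements are then an order-optimal code. At $p=2/3$ the lower bound still holds, but our upper bound has an extra factor $\log^5(1/\epsilon)$ on its second term.

The second theorem gives the exact constant.

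**Theorem 2.** *Fix $p\in[0,1]\setminus\{2/3\}$ and $a\in(0,1)$. Consider a sequence of problems, with $k\le n^{0.99}$ if $p>0$, along which*
$$s\to\infty,\qquad \frac nk\to\infty,\qquad \epsilon\to0,\qquad \frac\sigma\epsilon\to\infty,\qquad \frac{\sigma k\Lambda}{s}\to\infty.\tag{5}$$
*Define*
$$m_0=c_p\,\frac{\sigma^2k\log(n/k)}{\epsilon^2},\qquad c_p=\pi\,\frac{2-p}{4-p}.$$
*If $m\ge(1+a)m_0$, there are sign schemes with polynomial-time decoders whose failure probability tends to zero. If $m\le(1-a)m_0$, no sequence of schemes has failure probability tending to zero.*

The last two conditions in (5) follow from the others when $\sigma>0$ is fixed. In particular, at every fixed input SNR the threshold for $s$-sparse signals is $\frac\pi2\sigma^2s\log(n/s)/\epsilon^2$.

It is not obvious that thresholds are useless here. In communication at low SNR, an off-center threshold removes the familiar $2/\pi$ loss of hard decisions [25]. Lemma 4 shows that whatever a threshold gains on entries of one sign, it loses at least as much on entries of the other. The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

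## V. Comparison with Gaussian and Unquantized Measurements

The Gaussian bounds in the next theorem are of a known type [6], [10], [22]. We prove them so that all comparisons use the same error criterion.

**Theorem 3.**

1. *Under the conditions of Theorem 1, let $\mathbf A$ be standard Gaussian and $\boldsymbol\tau$ independent of $\mathbf A$. Then failure probability at most $0.1$ requires $m\ge c\,\bar\sigma k\Lambda/\epsilon^2$.*
2. *Under the conditions of Theorem 2, let the decoder observe $\mathbf A\mathbf x+\sigma\mathbf e$ without quantization. Then vanishing failure probability requires $m\ge(2/\pi-o(1))m_0$ for matrices obeying (1). For standard Gaussian matrices it requires $m\ge(2-o(1))\sigma^2k\Lambda/\epsilon^2$.*

For $p>2/3$, Gaussian matrices are therefore suboptimal by a factor of order at least $1/\bar\sigma$. For $p=1$ and $\sigma=0$ they need order $s\Lambda/\epsilon^3$ measurements, while order $s\Lambda/\epsilon^2$ suffice.

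In the limit (5), the coefficients of $\sigma^2k\Lambda/\epsilon^2$ are as follows.

| Measurements | $p=0$ | $p=1$ |
|---|---|---|
| Unquantized, Gaussian matrix (lower bound) | $2$ | $2$ |
| 1-bit, optimal matrix (exact) | $\pi/2\approx1.57$ | $\pi/3\approx1.05$ |
| Unquantized, any matrix (lower bound) | $1$ | $2/3$ |

Thus 1-bit quantization costs at most a factor $\pi/2$, or 1.96 dB, at every fixed input SNR. Using a Gaussian matrix without quantization costs more.

## VI. Conclusion

We determined the order of the number of measurements needed for non-adaptive noisy 1-bit CS over $\ell_p$ classes with $p\ne2/3$, and its exact constant in the limit (5). Both are attained in polynomial time without comparator thresholds. The lower-order constants of the scheme are large, and we have not evaluated it numerically. The exact order at $p=2/3$, the constant without noise, and the corresponding limits for uniform recovery are not settled here.

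## Appendix A. Proofs of the Upper Bounds

The *energy* of a group of rows is its expected squared Frobenius norm divided by $n$. A sign scheme whose number of rows and energy are both at most $m$ satisfies (1) once zero rows are appended. In this appendix $s$, $1/\epsilon$, and $n/k$ are at least $C_\delta$.

**Lemma 1.** *The identification group has at most $C_\delta(k\Lambda+s/\epsilon)$ rows and energy at most $(1+C\delta)c_p\bar\sigma^2k\Lambda/\epsilon^2$. There is $D=D(\delta,p)\ge4$ such that for each $\mathbf x\in\mathcal K_p$, with probability at least $1-3\delta$,*
$$|\mathcal Z|\le Dk,\qquad \|\mathbf x|_{\mathcal Z^c}\|_2^2\le(1+2\delta)\epsilon^2 .$$

*Proof.* The number of rows is $rB\le C_\delta k(\Lambda+\log(1/\epsilon))$. This gives the stated bound, since $k=s$ for $p=0$ and $\log(1/\epsilon)\le C\Lambda$ for $p>0$. The energy is $r(u\bar\sigma/\lambda)^2\,\mathbb Ew_1^2$, where
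$$ru^2=(1+10\delta)^2\pi\Lambda,\qquad \mathbb Ew_1^2\le\frac{2-p}{4-p}+\delta .$$

Condition on the weights and put $z_j=w_jx_j/\lambda$. Then $V_j$ is an average of $r$ independent signs with mean
$$\mu_j=\tfrac12\,\mathbb E\big[\operatorname{sgn}(Z+z_j)-\operatorname{sgn}(Z-z_j)\big],\qquad Z=\zeta+\frac{\sigma e}{u\bar\sigma},$$
where $\zeta$ is the signed sum of the other $z_i$ in the bucket of $j$. In particular, $|\mu_j|\ge\Pr\{|Z|<|z_j|\}$.

By (3), $\sum_i\min\{|z_i|,1\}\le k$. The part of this sum contributed by the other members of the bucket has mean at most $k/B\le\delta^2$. By Markov's inequality, $|\zeta|<\delta$ with probability at least $1-\delta$.

Let $F(t)=\Pr\{|e|\le t\}$. For $|z_j|\ge1$ we obtain $|\mu_j|\ge(1-\delta)F((1-\delta)u|z_j|)$. Now $u\le\delta$, $F(t)\ge\sqrt{2/\pi}\,t(1-t^2/6)$, and $F(t)\ge0.68\min\{t,1\}$. Hence
$$|\mu_j|\ge(1+2\delta)\nu\quad\text{and}\quad|\mu_j|\ge0.6\min\{\nu|z_j|,1\}\qquad\text{if }|z_j|\ge1.\tag{6}$$

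*Size of $\mathcal Z$.* By Hoeffding's inequality, an index with $|\mu_j|\le\delta\nu$ is selected with probability at most $2e^{-r\nu^2/2}=2k/n$. If $p=0$, there are at most $s$ other indices, because $\mu_j=0$ off the support.

If $p>0$, note that the variables $\sqrt B\,\xi_j\mathbb 1(h(j)=1)$ are orthonormal. Their inner products with the sign recorded in the first bucket are $\mu_j/\sqrt B$. Bessel's inequality gives $\sum_j\mu_j^2\le B$. Since $r\le C_\delta\Lambda$, there are at most $B/(\delta\nu)^2\le C_\delta k$ other indices.

In both cases $\mathbb E|\mathcal Z|\le C_\delta k$. For a suitable $D$, therefore, $|\mathcal Z|\le Dk$ with probability at least $1-\delta$.

*Entries with $|z_j|\ge1$.* By (6), $|\mu_j|-(1+\delta)\nu\ge\frac\delta4\min\{\nu|z_j|,1\}$. Hoeffding's inequality gives
$$\Pr\{j\notin\mathcal Z\}\le e^{-\delta^2\Lambda z_j^2/16}+(k\epsilon/n)^2 .$$
There are at most $k$ such entries, and $x_j^2\le\lambda^2z_j^2/\delta^2$. The expected sum of squares of those that are missed is thus at most
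$$\epsilon^2\Big(\frac{16}{\delta^4\Lambda}+\frac{k^2}{n^2}\Big)\le\delta^2\epsilon^2 .$$
This sum exceeds $\delta\epsilon^2$ with probability at most $\delta$.

*Entries with $|z_j|<1$.* We now use the randomness of the weights. Let $X=\sum_jx_j^2\,\mathbb 1(w_j|x_j|<\lambda)$. For $x_j\ne0$, the $j$-th event has probability at most $(\lambda/|x_j|)^{2-p}$, so (3) gives $\mathbb EX\le k\lambda^2=\epsilon^2$. The summands are independent and at most $\lambda^2/\delta^2$, so $\operatorname{Var}X\le\epsilon^4/(k\delta^2)$. By Chebyshev's inequality, $X\le(1+\delta)\epsilon^2$ with probability at least $1-\delta$. ∎

**Lemma 2.** *Suppose the noise level is at most $\bar\sigma$ and $Gt\ge\bar\sigma$. Then a reading of $z$ obeys*
$$\mathbb E(\widehat z-z)^2\le Ct^2\Big(1+\frac{|z|}t\Big)^8\Big(\frac{\bar\sigma}{GtL}+\frac1{L^2}\Big),$$
*and its squared thresholds sum to at most $6L(Gt)^2$.*

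*Proof.* The second claim follows from $\sum_lq_l^2\le\sum_{i<L}(L/i)^{2/3}\le3L$.

For the first, rescale so that $G=t=1$. The noise level becomes some $\varsigma\le1$, bounded by the original $\bar\sigma/(Gt)$. Let $R(z)$ be the noise-free reading, a nondecreasing function of $z$. The mean value theorem gives $q_l-q_{l-1}\le(1+q_{l-1})^4/L$, and $1+q_{L-1}=L^{1/3}$. Therefore $|R(z)-z|\le(1+|z|)^4/L$ for all real $z$. Since $\mathbb E\widehat z=\mathbb ER(z+\varsigma e)$, the bias is at most $C(1+|z|)^4/L$.

The comparisons are independent. The variance of each $y_l^\pm/2$ is at most the probability that its threshold separates $z$ from $z+\varsigma e$. Hence
$$\operatorname{Var}\widehat z\le\frac1L\,\mathbb E\Big[(1+|z|+|e|)^4\,|R(z+\varsigma e)-R(z)|\Big]\le C(1+|z|)^8\Big(\frac\varsigma L+\frac1{L^2}\Big).\qquad∎$$

**Lemma 3.** *Let $p\ne2/3$. The number of rows, the energy, and the sum of squared thresholds of the estimation group are each at most $C_\delta(\bar\sigma^2k+\bar\sigma s)/\epsilon^2$.*

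*Let $\mathbf v$ satisfy (3) and $\|\mathbf v\|_2\le1$, and let the noise level be at most $\bar\sigma$. For any fixed $\mathcal Z$ with $|\mathcal Z|\le Dk$ and $\|\mathbf v|_{\mathcal Z^c}\|_2^2\le2\epsilon^2$, steps 2 and 3 of Algorithm 1 give*
$$\|\widetilde{\mathbf v}-\mathbf v|_{\mathcal Z}\|_2\le\delta^3\epsilon$$
*with probability at least $1-C\delta$.*

*Proof. Cost.* A hashing round has energy one. Moreover, $G_\ell^2=k_\ell\max\{1,\bar\sigma^2/\epsilon_\ell^2\}$ and $(G_\ell t_\ell)^2\le\max\{1,\bar\sigma^2/\epsilon_\ell^2\}$. Since $L_\ell\ge1/\beta_\ell$, all three costs of level $\ell$, including the two extra comparisons per bucket, are at most
$$CB_\ell L_\ell\max\Big\{1,\frac{\bar\sigma^2}{\epsilon_\ell^2}\Big\}\le\frac{CD^2}{\beta_\ell^2}\cdot\frac{\bar\sigma^2k_\ell+\bar\sigma k_\ell\epsilon_\ell}{\epsilon^2}.$$
For $p>0$, the sequence $k_\ell$ decreases geometrically. The sequence $k_\ell\epsilon_\ell=k\epsilon\,2^{(1-3p/2)\ell}$ is geometric with ratio different from one, and its last term is at most $2s$. The weights $\beta_\ell^{-2}$ grow only polynomially away from either end. The total is thus at most $C_\delta(\bar\sigma^2k+\bar\sigma k\epsilon+\bar\sigma s)/\epsilon^2$, and $\epsilon\le\bar\sigma$. (At $p=2/3$ the sum acquires a factor of order $J^5$.)

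The Gaussian rows cost at most $C_\delta s(\bar\sigma+\bar\sigma^2)/\epsilon^2$.

*Number of unresolved entries.* Condition on the past at the start of level $\ell$, where $|\mathcal U|\le Dk_\ell$. By (3), $\sum_i\min\{|v_i|/t_\ell,1\}\le k_\ell$. In particular, at most $k_\ell$ entries exceed $t_\ell$ in magnitude. An index $j\in\mathcal U$ with $|v_j|\le t_\ell$ stays in $\mathcal U$ only if one of the following occurs:

- It shares its bucket with another member of $\mathcal U$. This has probability at most $\beta_\ell$.
- The other entries of its bucket have $\ell_1$-norm at least $t_\ell$. By Markov's inequality, this has probability at most $\beta_\ell$.
- The noise in one of the two extra comparisons, divided by the gain, is at least $t_\ell$ in magnitude. By Chebyshev's inequality, this has probability at most $2\beta_\ell$.

The expected number of such indices is at most $4\beta_\ell Dk_\ell$. Since $Dk_{\ell+1}-k_\ell\ge Dk_\ell/4$, the algorithm aborts at this level with probability at most $16\beta_\ell$.

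*Error.* Let $E=\|(\mathbf v-\widetilde{\mathbf v})|_{\mathcal U^c}\|_2^2$, frozen after an abort. Initially $E=\|\mathbf v|_{\mathcal Z^c}\|_2^2\le2\epsilon^2$. If there is no abort, its total increase is $\|\widetilde{\mathbf v}-\mathbf v|_{\mathcal Z}\|_2^2$.

An index $j$ resolved at level $\ell$ has error
$$\xi_j(\widetilde v_j-v_j)=(\widehat z-z)+\sum_{i\notin\mathcal U,\ h(i)=h(j)}\xi_i(v_i-\widetilde v_i).$$
Given the past, the last sum has second moment $E/B_\ell$. By Lemma 2 and (4),
$$\mathbb E\big[(\widehat z-z)^2\mid z\big]\le C\Big(1+\frac{|z|}{t_\ell}\Big)^8\frac{\beta_\ell\epsilon^2}{Dk_\ell}.$$
Given $z$, the event that the bucket is open is independent of $\widehat z$. For $|z|\ge3t_\ell$ it has probability at most $\Phi(3-|z|/t_\ell)$, which absorbs the polynomial factor. Summing over $\mathcal U$, the conditional expected increase of $E$ is at most $2\beta_\ell E+C\beta_\ell\epsilon^2$. The expected increase over all levels is therefore at most $C\beta\epsilon^2$.

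In step 3 we have $|\mathcal U|\le Ds\le\beta M$. The least singular value of an $M\times d$ standard Gaussian matrix is below $\sqrt M-\sqrt d-t$ with probability at most $e^{-t^2/2}$ [26]. Hence $\|\mathbf H_{\mathcal U}^\dagger\|^2\le4/M$ with probability at least $1-e^{-M/32}$. The error on $\mathcal U$ is
$$\mathbf H_{\mathcal U}^\dagger\mathbf H\,(\mathbf v-\widetilde{\mathbf v})|_{\mathcal U^c}+\mathbf H_{\mathcal U}^\dagger(\widehat{\mathbf z}-\mathbf H\mathbf v).$$
Restricted to this event, the first term has second moment at most $4\beta E$, by independence of the columns. The second has second moment at most $C\beta\epsilon^2$, by Lemma 2. Since $\beta=\delta^7$, Markov's inequality completes the proof. ∎

**Proof of the upper bounds in Theorems 1 and 2.** With probability at least $1-3\delta$, we have $1\le\gamma\le\delta^{-2}$ and the correct copy is selected. Lemma 3 applies to that copy with $\mathbf v=\mathbf x/\gamma$. Together with Lemma 1, it shows that with probability at least $1-C\delta$,
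$$\|\gamma\widetilde{\mathbf v}-\mathbf x\|_2\le\|\mathbf x|_{\mathcal Z^c}\|_2+\delta\epsilon\le(1+2\delta)\epsilon .$$
The angle between $\widetilde{\mathbf v}$ and $\mathbf x$ is then acute, with sine at most $(1+2\delta)\epsilon$. As $\epsilon$ is small, $\|\widehat{\mathbf x}-\mathbf x\|_2\le(1+3\delta)\epsilon$.

The row $\mathbf a\mp(\tau/\delta)\mathbf g$ has the energy of $\mathbf a$ plus $\tau^2/\delta^2$, and the selecting row has energy $\bar\sigma^2/\delta^4$. It therefore suffices that
$$m\ge(1+C\delta)\,c_p\frac{\bar\sigma^2k\Lambda}{\epsilon^2}+C_\delta\Big(k\Lambda+\frac{\bar\sigma^2k+\bar\sigma s}{\epsilon^2}\Big).$$
Running the scheme with $\epsilon/(1+3\delta)$ in place of $\epsilon$ gives error at most $\epsilon$, and changes only $C$ and $C_\delta$ in this bound.

A small fixed $\delta$ gives the upper bound in Theorem 1. Under (5), eventually $\bar\sigma=\sigma$, and the term multiplying $C_\delta$ is $o(m_0)$. Letting $\delta\to0$ slowly gives the first claim of Theorem 2. ∎

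## Appendix B. Proofs of the Lower Bounds

Let $P_b$ be the law of $\operatorname{sgn}(b+e)$ for $e\sim\mathcal N(0,1)$. The following lemma measures how much one comparison reveals about a shift in either direction.

**Lemma 4.** *For each $b\in\mathbb R$ there are $\kappa_\pm(b)\ge0$ with*
$$\kappa_+(b)+\kappa_-(b)\le\frac2\pi$$
*such that, for all $a\in\mathbb R$ and $\theta\in(0,1)$,*
$$\log\mathbb E_{P_b}\Big(\frac{dP_{b+a}}{dP_b}\Big)^{1+\theta}\le\theta(1+\theta)25^\theta\,\kappa_{\operatorname{sgn}a}(b)\,a^2.\tag{7}$$
*Moreover, $\mathrm{KL}(P_{b+a}\|P_b)\le a^2e^{a^2/2-b^2/10}$.*

*Proof.* Put $d_1=2/\pi-1/2$ and $d_2=1-2/\pi$. Pólya's inequality [27] states that $4\Phi(t)\Phi(-t)\ge e^{-2t^2/\pi}$. Hence $\psi(t)=\log(\Phi(t)/\Phi(-t))$ obeys $0<\psi'(t)\le4\phi(0)e^{d_1t^2}$, and
$$\Big|\frac{d}{dt}\mathrm{KL}(P_t\|P_b)\Big|=\phi(t)\,|\psi(t)-\psi(b)|\le\frac2\pi|t-b|\,e^{d_1\max\{b^2,t^2\}-t^2/2}.$$
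We integrate from $b$ to $b+a$. On this interval $t^2\ge b^2/2-a^2$, so the exponent is at most $a^2/2-b^2/10$. This gives the last claim. The exponent is also at most $d_1b^2$, and at most $-d_2b^2$ if $ab\ge0$. Therefore
$$\mathrm{KL}(P_{b+a}\|P_b)\le\frac{a^2}{\pi}\times\begin{cases}e^{-d_2b^2},&ab\ge0,\\ e^{d_1b^2},&ab<0.\end{cases}\tag{8}$$

For the direction away from zero, set $\kappa=e^{-d_2b^2}/\pi$. For the direction toward zero, set $\kappa=e^{d_1b^2}/\pi$ if $b^2\le3$, and $\kappa=1/2$ otherwise. The convex function $z\mapsto e^{d_1z}+e^{-d_2z}$ equals $2$ at $z=0$ and is less than $1.85$ at $z=3$. Also, $\pi/2+e^{-3d_2}<1.91$. Thus $\kappa_++\kappa_-\le2/\pi$ for every $b$.

If $ab<0$ and $b^2>3$, Jensen's inequality bounds the left side of (7) by its value for unquantized Gaussians, which is $\theta(1+\theta)a^2/2$. In the other cases the likelihood ratio is at most $1/\Phi(-\sqrt3)<25$. For $0<y\le25$, comparing second derivatives shows that
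$$y^{1+\theta}-1-(1+\theta)(y-1)\le\theta(1+\theta)25^\theta\,(y\log y-y+1).$$
Taking expectations and using (8) proves (7). ∎

**Proof of the lower bound in Theorem 1 and of Theorem 3(1).** We use Fano's inequality in the following form. Suppose that, given some side information, every ball of radius $\epsilon$ has prior probability at most $\pi_0$. Then success with probability $0.9$ requires
$$I\ge0.9\log(1/\pi_0)-\log2,$$
where $I$ is the mutual information between $\mathbf x$ and $\mathbf y$ given the design and the side information.

*Unknown support.* Take $k'=\lfloor k/64\rfloor$ disjoint blocks in $[n-1]$, each of size $N=\lfloor(n-1)/k'\rfloor$. Put $\omega=4\epsilon$. Let $\mathbf u$ have one entry of magnitude $\omega/\sqrt{k'}$ in each block, with independent uniform positions and signs. Obtain $\mathbf x$ from $\mathbf u$ by setting $x_n=\sqrt{1-\omega^2}$. Then $\sum_j|x_j|^p\le1+\frac12s^{1-p/2}$, so $\mathbf x\in\mathcal K_p$.

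If $\|\widehat{\mathbf x}-\mathbf x\|_2\le\epsilon$, the largest entry of $\widehat{\mathbf x}$ in a block is misplaced in at most $k'/8$ blocks. Hence $\pi_0\le2^{k'}N^{-7k'/8}$, and $I\ge ck\Lambda$.

On the other hand, $I\le m\log2$ for any $m$-bit encoder. Data processing also gives
$$I\le\frac{\mathbb E\|\mathbf A\mathbf u\|_2^2}{2\sigma^2}\le \frac{Cm\epsilon^2}{\sigma^2}.$$
Together these yield $m\ge c\bar\sigma^2k\Lambda/\epsilon^2$.

Now let $\mathbf A$ be Gaussian, with rows $\mathbf a_i$. Then
$$I\le\sum_i\big[H(y_i\mid A_{in},\tau_i)-H(y_i\mid\mathbf a_i,\tau_i,\mathbf x)\big].$$
Each term is the expectation of a nonnegative function of $b=A_{in}x_n-\tau_i$, whose density is at most one. Moreover, $\langle\mathbf a_i,\mathbf u\rangle\sim\mathcal N(0,\omega^2)$ independently of $b$. Integrating over $b\in\mathbb R$ bounds each term by
$$\big(\sqrt{\sigma^2+\omega^2}-\sigma\big)\int H_2(\Phi(t))\,dt\le C\epsilon^2/\bar\sigma .$$
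This proves Theorem 3(1).

*Known support.* Restrict $\mathbf A$ to the $s$ columns of least expected squared norm, and let $\rho_i=\|\mathbf a_i\|_2/\sqrt s$ for the restricted rows. By (1) and the Cauchy–Schwarz inequality, $\sum_i\mathbb E\rho_i\le m$.

Let $\mathbf x_0$ be uniform on the unit sphere of $\mathbb R^s$, and let $\mathbf w$ be a uniform unit vector orthogonal to it. Put $\mathbf x=\sqrt{1-\omega^2}\,\mathbf x_0+\omega\mathbf w$, and reveal $\mathbf x_0$. A ball of radius $\epsilon$ confines $\mathbf w$ to a set of diameter at most $1/2$. Thus $\pi_0\le e^{-cs}$ and $I\ge cs$.

We have $I\le\sum_i\mathbb EI_i$, where $I_i$ is the information in $y_i$ given $\mathbf x_0$, for a fixed design. Rows with $\rho_i=0$ contribute nothing. For the others write $y_i=\operatorname{sgn}(b+z+\sigma e)$, with
$$b=\sqrt{1-\omega^2}\,\langle\mathbf a_i,\mathbf x_0\rangle-\tau_i,\qquad z=\omega\langle\mathbf a_i,\mathbf w\rangle .$$
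The density of $b$ is at most $C/\rho_i$. Given $\mathbf x_0$, the variable $z$ is sub-Gaussian with variance proxy $2\omega^2\rho_i^2$. There are two cases.

- If $\omega\rho_i>\sigma/4$, then $y_i\ne\operatorname{sgn}b$ with conditional probability at most $e^{-b^2/(36\omega^2\rho_i^2)}$. Using $H_2(q)\le2\sqrt q$ and integrating over $b$ gives $I_i\le C\omega$.
- If $\omega\rho_i\le\sigma/4$, Lemma 4 bounds the conditional mean of $\mathrm{KL}(P_{(b+z)/\sigma}\|P_{b/\sigma})$ by $C(\omega\rho_i/\sigma)^2e^{-b^2/(10\sigma^2)}$. Hence $I_i\le C\omega^2\rho_i/\sigma$.

In both cases $I_i\le C\min\{\omega,\omega^2\rho_i/\sigma\}$. Therefore $I\le Cm\epsilon^2/\bar\sigma$, which gives $m\ge c\bar\sigma s/\epsilon^2$. ∎

**Proof of the lower bound in Theorem 2 and of Theorem 3(2).** Suppose that the failure probability tends to zero and that $m\le\alpha\sigma^2\Lambda/\lambda^2$ for a constant $\alpha$. We show that $\alpha\ge c_p$.

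*The prior.* Fix a small $\delta>0$ and a random variable $T$ with values in a bounded interval $[1,T_*]$. Write $\mathbf A_j$ for the columns of $\mathbf A$, and choose $j_0$ with $\mathbb E\|\mathbf A_{j_0}\|_2^2\le m$. Among the other coordinates, take $k'$ disjoint blocks of size $N$, where
$$k'=\Big\lfloor\frac{(1-\delta)k}{\mathbb ET^p}\Big\rfloor,\qquad N=\Big\lfloor\frac{n-1}{k'}\Big\rfloor .$$
Then $k'N\sim n$ and $\log N\sim\Lambda$.

Each block independently receives one entry, with uniform position, uniform sign, and magnitude distributed as $\lambda T$. The entry $x_{j_0}>0$ completes the norm to one. By the law of large numbers and $s\to\infty$, we have $\mathbf x\in\mathcal K_p$ with probability $1-o(1)$.

*One block.* Choose a block uniformly at random, and let its entry be $\pm\lambda T$ at position $j$. Condition on the block, the design, the decoder's randomness, and the entries of the other blocks. Let $\mathbf x'$ be the signal with this entry removed and $x_{j_0}$ recomputed. Let $P$ and $Q$ be the laws of $\mathbf y$ under $\mathbf x$ and $\mathbf x'$. With $\mathbf b=(\mathbf A\mathbf x'-\boldsymbol\tau)/\sigma$, define
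$$\Gamma(\mathbf v)=\Big(\sum_i\kappa_{\operatorname{sgn}v_i}(b_i)\,v_i^2\Big)^{1/2},\qquad W=\frac1\Lambda\,\Gamma\Big(\pm\frac{\lambda\mathbf A_j}\sigma\Big)^2 .$$
The function $\Gamma$ is sublinear and at most $\|\cdot\|_2$. The variable $W$ is independent of $T$. Averaging over the sign with Lemma 4, and then using (1), gives the unconditional bound
$$\mathbb EW\le\frac\alpha\pi+o(1).\tag{9}$$

We have $|x_{j_0}-x'_{j_0}|\le\lambda^2T_*^2$, and $\lambda^4\,\mathbb E\|\mathbf A_{j_0}\|_2^2/\sigma^2=o(\Lambda)$. Hence, outside a set of designs of probability $o(1)$, the condition $T^2W\le1-\delta$ implies
$$\Gamma\big(\mathbf A(\mathbf x-\mathbf x')/\sigma\big)^2\le(1-\delta/2)\Lambda .$$
Fix $\theta\in(0,1)$ with $(1+\theta)25^\theta(1-\delta/2)\le1-\delta/4$. Under the same condition, (7) and Hölder's inequality give, for every event $\mathcal E$,
$$P(\mathcal E)\le\big(e^{(1-\delta/4)\Lambda}\,Q(\mathcal E)\big)^{\theta/(1+\theta)}.\tag{10}$$

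Let $M_0=\lceil T_*^2/\delta^2\rceil$. Let $\mathcal E_j$ be the event that $|\widehat x_j|\ge\delta\lambda$ and that at most $M_0$ entries of $\widehat{\mathbf x}$ in the block are this large. The law $Q$ does not depend on $j$, and $\sum_jQ(\mathcal E_j)\le M_0$. By concavity, the right side of (10) with $\mathcal E=\mathcal E_j$ has average $o(1)$ over the $N$ positions.

Outside $\mathcal E_j$, either $|\widehat x_j|<\delta\lambda$, or $\widehat{\mathbf x}$ has at least $M_0$ false entries of size at least $\delta\lambda$ in the block. In both cases the squared error in the block is at least $(1-\delta)^2\lambda^2T^2$.

Truncate the squared error of each block at $\lambda^2T_*^2$ and sum over the blocks. The sum is at most $\epsilon^2$ on success and at most $T_*^2\epsilon^2$ always, so its mean is at most $(1+o(1))\epsilon^2$. Since $k\lambda^2=\epsilon^2$, we conclude that
$$(1-\delta)^3\,\frac{\mathbb E\big[T^2\,\mathbb 1(T^2W\le1-\delta)\big]}{\mathbb ET^p}\le1+o(1).\tag{11}$$

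*Choice of magnitudes.* Let $T=\min\{T_0,1/\delta\}$, where $T_0$ has density $4t^{-5}$ on $[1,\infty)$. Then $\mathbb ET^p\le4/(4-p)$, and for every $w\ge0$,
$$\mathbb E\big[T^2\,\mathbb 1(T^2w\le1)\big]\ge2(1-w)-2\delta^2 .$$
Substitute $w=W/(1-\delta)$ and use (9) in (11). Passing to the limit and then letting $\delta\to0$ gives
$$\frac{4-p}2\Big(1-\frac\alpha\pi\Big)\le1,$$
which is $\alpha\ge c_p$.

*Unquantized measurements.* For unquantized Gaussian observations, (7) holds with $\kappa_\pm=1/2$. The same argument applies with $\alpha/2$ in place of $\alpha/\pi$ in (9), and gives $\alpha\ge2c_p/\pi$.

If in addition $\mathbf A$ is standard Gaussian, then
$$W=\frac{\lambda^2\|\mathbf A_j\|_2^2}{2\sigma^2\Lambda}\le\frac\alpha2+o(1)$$
with probability tending to one. If $\alpha<2$, choose a constant $T>1$ with $T^2\alpha<2$. For small $\delta$, the left side of (11) tends to $(1-\delta)^3T^{2-p}>1$, a contradiction. ∎
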